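\documentclass{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newdefinition{definition}{Definition}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cIc}{\overline{\mathcal{I}}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\begin{frontmatter}

\title{A short proof of error estimates for rectangular maximum-volume
approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mikhalev and Oseledets build a rank-$r$ CGR approximation of a matrix from $n$
rows, dominant in its $r$ leading left singular vectors, and $m$ columns,
dominant in the $r$ leading right singular vectors of those rows. We give a
short self-contained proof of their error estimate in the Chebyshev norm. The
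blockwise computation of the error is replaced by one inequality on a null
space, and the constant is halved. The same lemmas give their bound on
coefficients and their two estimates in the spectral norm. An example shows
that the new Chebyshev constant is the best possible for this approximation,
for all $n,m\ge r$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

How accurately can a matrix be recovered from a few of its rows and columns,
and why does it help to take more of them than the target rank $r$? For exactly
$r$ rows and columns, the classical answer is given by square submatrices of
maximal volume \cite{GTZ,GT}. Mikhalev and Oseledets \cite{MO} treated
$n\ge r$ rows and $m\ge r$ columns. Their main result is a chain of estimates
that starts with a bound on the coefficients of a dominant rectangular
submatrix and ends with
\begin{equation}
\label{eq:MO}
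\|A-\widetilde A\|_C<2\,\Gamma\,\sigma_{r+1}(A),\qquad
\Gamma=\sqrt{\frac{(n+1)(m+1)}{(n+1-r)(m+1-r)}}.
\end{equation}
Here $A$ has rank greater than $r$, and $\|\cdot\|_C$ is the largest modulus of
an entry. The approximant $\widetilde A$ (Definition~\ref{def:CGR}) is built
from truncated singular value decompositions and dominant rows and columns.

In this paper we prove the whole chain by a shorter route, which also removes
the factor $2$ from \eqref{eq:MO}. Every column of the error has the form $Ax$,
where $x$ is a short vector orthogonal to the leading right singular vectors of
the selected rows. For such vectors, $Ax$ can be estimated by the Pythagorean
theorem, so no formula for the blocks of the error is needed.

We recall the volume and the dominance property (section~\ref{sec:volume}),
bound the coefficients (section~\ref{sec:coef}), reduce the error to a null
space (section~\ref{sec:null}) and estimate it in the spectral and Chebyshev
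norms (section~\ref{sec:approx}). Then we show that $\Gamma$ is sharp
(section~\ref{sec:example}) and compare the argument with earlier ones
(section~\ref{sec:related}).

\section{Volume and dominance}
\label{sec:volume}

Matrices are complex; all arguments hold over the reals as well. We write
$\|\cdot\|$ for the Euclidean and spectral norms, $Y_i$ for the $i$-th row of
$Y$, $Y_{\cI}$ for the submatrix on a set of rows $\cI$, and $\cIc$ for the
complement of $\cI$.

The volume of a $K\times r$ matrix $H$ with $K\ge r\ge1$ is
$\vol(H)=\sqrt{\det(H^*H)}$. We need two facts about it. First, multiplication
on the right by an $r\times r$ matrix $G$ multiplies the volume by $|\det G|$.
Second, if $H^*H=I$, then deleting a row $h$ of $H$ leaves the Gram determinant
\begin{equation}
\label{eq:delete}
\det(I-h^*h)=1-\|h\|^2.
\end{equation}

\begin{definition}[Dominant rows \cite{MO}]
\label{def:dominant}
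Let $Y\in\mathbb{C}^{N\times r}$ and $r\le K\le N$. A set $\cI$ of $K$ rows is
\emph{dominant} in $Y$ if $\vol(Y_{\cI})>0$ and no exchange of one index in
$\cI$ for one in $\cIc$ increases this volume.
\end{definition}

By the first fact, dominance depends only on the range of $Y$. Positivity of
the volume is used in \cite{MO} too, and it has to be assumed: for $r\ge2$, a
zero submatrix cannot be improved by one exchange.

For the spectral norm, the quality of a selection is measured differently.

\begin{definition}[$\tau(Y,\cI)$ and $t(r,N,K)$]
\label{def:tau}
For a nonzero matrix $Y$, let $\tau(Y,\cI)\in[1,\infty]$ be the least $\tau$
such that $\|Yu\|\le\tau\|Y_{\cI}u\|$ for all $u$, or $\infty$ if there is
none. For $r\le K\le N$, put
\[
t(r,N,K)=\sup_Y\min_{|\cI|=K}\tau(Y,\cI),
\]
where $Y$ runs over the $N\times r$ matrices with orthonormal columns.
\end{definition}

The number $\tau(Y,\cI)$ is finite exactly when $Y_{\cI}$ has the same rank as
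$Y$, and then it equals $\|YY_{\cI}^\dagger\|$. For orthonormal columns it is
$1/\sigma_{\min}(Y_{\cI})$, so $t$ is the function introduced in \cite{GTZ} for
$K=r$ and in \cite{MO} for $K\ge r$. Since $\tau(Y,\cI)$ depends only on the
range of $Y$ and grows with it, every nonzero $Y$ with $N$ rows and rank at
most $r$ has $K$ rows with $\tau(Y,\cI)\le t(r,N,K)$.

\section{Main result}
\label{sec:main}

The Chebyshev estimate is Theorem~\ref{thm:cheb}. It rests on the bound for
dominant rows (section~\ref{sec:coef}), the reduction to a null space
(section~\ref{sec:null}) and Lemma~\ref{lem:key}. Throughout, we write
\[
\gamma_K=\sqrt{\frac{r}{K+1-r}},\qquad\text{so that}\qquad
\Gamma=\sqrt{1+\gamma_n^2}\,\sqrt{1+\gamma_m^2}.
\]

\subsection{Bound on coefficients}
\label{sec:coef}

\begin{lemma}
\label{lem:row}
Let a set $\cI$ of $K$ rows be dominant in $Y\in\mathbb{C}^{N\times r}$. Then
\[
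|Y_iu|\le\gamma_K\|Y_{\cI}u\|\qquad\text{for all } i\notin\cI,\
u\in\mathbb{C}^r.
\]
\end{lemma}

\begin{proof}
Let $H$ consist of the rows $\cI\cup\{i\}$ of $Y$. After a change of basis in
$\mathbb{C}^r$ we may assume $H^*H=I$. By dominance and \eqref{eq:delete},
$Y_i$ is a shortest row of $H$. The squared lengths of the $K+1$ rows add up to
$r$, so
\[
|Y_iu|^2\le\frac{r}{K+1}\|u\|^2
=\frac{r}{K+1}\left(\|Y_{\cI}u\|^2+|Y_iu|^2\right).
\]
Solving for $|Y_iu|$ gives the claim.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.2 and Lemma 4.3]{MO}}]
\label{thm:coef}
Let a set $\cI$ of $K$ rows be dominant in $Y\in\mathbb{C}^{N\times r}$. Then
$Y=(YY_{\cI}^\dagger)Y_{\cI}$, and the coefficients satisfy
$\|Y_iY_{\cI}^\dagger\|\le\gamma_K$ for $i\notin\cI$. Moreover,
$t(r,N,K)\le\sqrt{1+(N-K)\gamma_K^2}$.
\end{theorem}

\begin{proof}
We have $Y_{\cI}^\dagger Y_{\cI}=I$. For the first bound, put
$u=Y_{\cI}^\dagger w$ in Lemma~\ref{lem:row} and note that
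$\|Y_{\cI}u\|\le\|w\|$. For the second, take $K$ rows of maximal volume in any
$Y$ with orthonormal columns, and sum the squared inequality of the lemma over
$i\notin\cI$.
\end{proof}

\subsection{Reduction to a null space}
\label{sec:null}

Both approximants below have the form $CW^\dagger B$, where $C$ and $W$ are
taken from the same columns of $A$ and of an auxiliary matrix $B$.

\begin{lemma}
\label{lem:col}
Let $A$ and $B\ne0$ have $M$ columns each. Let $\cJ$ be a set of $m$ columns
with $\tau=\tau(B^*,\cJ)<\infty$, and let $C$ and $W$ be the submatrices of $A$
and $B$ on these columns. Then there is a matrix $D$ such that
\[
A-CW^\dagger B=AD,\qquad BD=0,\qquad\|D\|\le\tau.
\]
If $B$ has $r$ rows and $\cJ$ is dominant in $B^*$, then every column of $D$
has length at most $\sqrt{1+\gamma_m^2}$.
\end{lemma}

\begin{proof}
Order the columns so that $B=\begin{bmatrix}W&B'\end{bmatrix}$, and put
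\[
X=W^\dagger B',\qquad
D=I-\begin{bmatrix}W^\dagger B\\0\end{bmatrix}
=\begin{bmatrix}I-W^\dagger W&-X\\0&I\end{bmatrix}.
\]
Then $AD=A-CW^\dagger B$. Also $BD=B-WW^\dagger B=0$, since $W$ and $B$ have
the same range. The orthoprojector $I-W^\dagger W$ annihilates $X$, so
\[
D^*D=\mathrm{diag}\left(I-W^\dagger W,\ I+X^*X\right).
\]
In the dominant case, the columns of $X$ have length at most $\gamma_m$ by
Theorem~\ref{thm:coef}, which bounds the diagonal of $D^*D$. In any case, for
$u=(W^*)^\dagger w$ we have
$\|X^*w\|^2=\|B^*u\|^2-\|W^*u\|^2\le(\tau^2-1)\|w\|^2$, and hence
$\|D\|\le\tau$.
\end{proof}

\subsection{Errors of pseudo-skeleton and CGR approximations}
\label{sec:approx}

The two constructions of \cite{MO} begin in the same way. Let
$A=Z+F\in\mathbb{C}^{N\times M}$, where $Z=Z_UZ_V$ has rank $r$ and $Z_U$ has
$r$ columns. Choose a set $\cI$ of $n$ rows with
$\tau_1=\tau(Z_U,\cI)<\infty$, and put $R=A_{\cI}$.

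\begin{definition}[Pseudo-skeleton approximant \cite{MO}]
\label{def:PS}
Choose a set $\cJ$ of $m\ge n$ columns with $\tau_2=\tau(R^*,\cJ)<\infty$. Let
$C$ and $\widehat A$ be the submatrices of $A$ and $R$ on these columns. The
approximant is $\widetilde A=C\widehat A^\dagger R$.
\end{definition}

\begin{definition}[CGR approximant \cite{MO}]
\label{def:CGR}
Let $Z$ be a rank-$r$ truncated singular value decomposition of $A$.
\begin{enumerate}
\item Write $R=USV+E$, where $USV$ is a rank-$r$ truncated singular value
decomposition of $R$, with $V\in\mathbb{C}^{r\times M}$.
\item Choose a set $\cJ$ of $m\ge r$ columns with
$\tau_2=\tau(V^*,\cJ)<\infty$.
\item Let $C$ and $W$ be the submatrices of $A$ and $V$ on these columns. The
approximant is $\widetilde A=C(USW)^\dagger R$.
\end{enumerate}
\end{definition}

There are two selection rules in \cite[Remark 4.4]{MO}. For the spectral norm,
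$\cI$ minimizes $\tau_1$ and then $\cJ$ minimizes $\tau_2$; we call this the
\emph{spectral selection}. For the Chebyshev norm, both sets are dominant.

\begin{theorem}[Pseudo-skeleton error {\cite[Theorem 4.5]{MO}}]
\label{thm:PS}
If $\|F\|\le\varepsilon$, the approximant of Definition~\ref{def:PS} satisfies
$\|A-\widetilde A\|\le\tau_1\tau_2\,\varepsilon$. For the spectral selection,
this is at most $t(r,N,n)\,t(n,M,m)\,\varepsilon$.
\end{theorem}

\begin{proof}
If $Rx=0$, then $Z_{\cI}x=-F_{\cI}x$, and by the Cauchy--Schwarz inequality
\[
\|Ax\|=\|Z_{\cIc}x+F_{\cIc}x\|
\le\sqrt{\tau_1^2-1}\,\|F_{\cI}x\|+\|F_{\cIc}x\|\le\tau_1\|Fx\|.
\]
Now apply Lemma~\ref{lem:col} with $B=R$.
\end{proof}

From here on we work with Definition~\ref{def:CGR} and write
$\sigma=\sigma_{r+1}(A)=\|F\|$. We have $Z=AT$, where $T$ is the orthoprojector
onto the $r$ leading right singular vectors of $A$. The matrix $RT=Z_{\cI}$ has
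rank $r$. Therefore $S$ is invertible, and
\[
\|E\|\le\|R-Z_{\cI}\|\le\sigma.
\]
Since $W$ has full row rank, $(USW)^\dagger=W^\dagger S^{-1}U^*$. Together with
$U^*E=0$, this gives
\begin{equation}
\label{eq:CWV}
\widetilde A=CW^\dagger V.
\end{equation}
By Lemma~\ref{lem:col}, it remains to estimate $A$ on the null space of $V$.

\begin{lemma}
\label{lem:key}
In the setting of Definition~\ref{def:CGR}, if $Vx=0$, then
\[
\|Z_{\cI}x\|^2+\|F_{\cIc}x\|^2\le\sigma^2\|x\|^2.
\]
\end{lemma}

\begin{proof}
Split $x$ into the orthogonal parts $y=Tx$ and $z=x-y$. Then $Zx=Ay$ and
$Fx=Az=Fz$. Since $Vy=-Vz$ and $U^*E=0$,
\[
\|Z_{\cI}x\|^2=\|Ry\|^2=\|SVz\|^2+\|Ey\|^2\le\|Rz\|^2+\sigma^2\|y\|^2.
\]
Add $\|F_{\cIc}x\|^2$ to both sides, and use
$\|Rz\|^2+\|F_{\cIc}x\|^2=\|Fz\|^2\le\sigma^2\|z\|^2$.
\end{proof}

\begin{theorem}[CGR error in the spectral norm]
\label{thm:spec}
The approximant of Definition~\ref{def:CGR} satisfies
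\[
\|A-\widetilde A\|\le\sqrt{1+\tau_1^2}\;\tau_2\,\sigma_{r+1}(A).
\]
For the spectral selection, this is at most
$\sqrt2\,t(r,N,n)\,t(r,M,m)\,\sigma_{r+1}(A)$.
\end{theorem}

\begin{proof}
If $Vx=0$, then $\|Zx\|\le\tau_1\|Z_{\cI}x\|\le\tau_1\sigma\|x\|$ by
Lemma~\ref{lem:key}. Since $Z^*F=0$, we get
$\|Ax\|^2=\|Zx\|^2+\|Fx\|^2\le(1+\tau_1^2)\sigma^2\|x\|^2$. Now apply
\eqref{eq:CWV} and Lemma~\ref{lem:col} with $B=V$.
\end{proof}

\begin{theorem}[CGR error in the Chebyshev norm]
\label{thm:cheb}
Let $A\in\mathbb{C}^{N\times M}$ have rank at least $r$, and let
$r\le n\le N$, $r\le m\le M$. If $\cI$ is dominant in $Z_U$ and $\cJ$ is
dominant in $V^*$, then the approximant of Definition~\ref{def:CGR} satisfies
\[
\|A-\widetilde A\|_C\le
\sqrt{\frac{(n+1)(m+1)}{(n+1-r)(m+1-r)}}\;\sigma_{r+1}(A).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:CWV} and Lemma~\ref{lem:col}, every entry of the error is $A_ix$,
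where $Vx=0$ and $\|x\|\le\sqrt{1+\gamma_m^2}$. If $i\in\cI$, then
$|A_ix|\le\|Rx\|=\|Ex\|\le\sigma\|x\|$. If $i\notin\cI$, then
Lemma~\ref{lem:row} with $Y=Z_U$ and $u=Z_Vx$, the Cauchy--Schwarz inequality
and Lemma~\ref{lem:key} give
\[
|A_ix|\le\gamma_n\|Z_{\cI}x\|+|F_ix|\le\sqrt{1+\gamma_n^2}\;\sigma\|x\|.
\qedhere
\]
\end{proof}

Theorems~\ref{thm:spec} and~\ref{thm:cheb} are Theorems 4.6 and 4.8 of
\cite{MO}, with the factor $2$ replaced by $\sqrt2$ and by $1$, respectively.
In particular, the strict inequality \eqref{eq:MO} holds whenever $\sigma>0$.
If $\sigma=0$, both of its sides vanish.

\begin{remark}
For \eqref{eq:MO} alone, Lemma~\ref{lem:key} can be skipped. The triangle
inequality $\|Z_{\cI}x\|\le\|Ex\|+\|F_{\cI}x\|$, inserted in the last display,
gives $|A_ix|\le\bigl(\gamma_n+\sqrt{1+\gamma_n^2}\bigr)\sigma\|x\|$. Thus the
factor $2$ comes from estimating $E$ and $F$ separately.
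\end{remark}

\section{An extremal example}
\label{sec:example}

This section is not needed for the proofs above. Recall that the
\emph{projective volume} of a matrix is the product of its $r$ largest singular
values \cite{OZ}.

\begin{theorem}[Sharpness of the Chebyshev constant]
\label{thm:sharp}
Let $n,m\ge r\ge1$ and $0<c<\Gamma$. There are a real $(n+1)\times(m+1)$ matrix
$A$ and dominant sets $\cI$, $\cJ$ as in Theorem~\ref{thm:cheb} such that
$\|A-\widetilde A\|_C>c\,\sigma_{r+1}(A)$. Moreover, the submatrix on
$\cI\times\cJ$ has rank $r$ and has the largest projective volume among the
$n\times m$ submatrices of $A$.
\end{theorem}

\begin{proof}
For $L>r$ there is a real $L\times r$ matrix with orthonormal columns whose
rows all have squared length $r/L$. Indeed, normalize the columns
$(\cos(2\pi kl/L))_{k=1}^L$ and $(\sin(2\pi kl/L))_{k=1}^L$ for
$1\le l\le r/2$, together with a constant column if $r$ is odd. Take these
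matrices for $L=n+1$ and $L=m+1$, multiply their last rows by
$\theta\in(0,1)$, and call the results $P$ and $Q$.

Let $\cI=\{1,\dots,n\}$ and $\cJ=\{1,\dots,m\}$. Before scaling, deleting any
one row leaves the same positive volume, by \eqref{eq:delete}. Scaling strictly
decreases the volume of each of these submatrices that contains the last row.
So $P_{\cI}$ and $Q_{\cJ}$ are the unique submatrices of maximal volume of their
sizes. For small $\delta>0$, put
\[
A=PQ^*+\delta\Delta,\qquad\Delta=e_{n+1}e_{m+1}^*.
\]
As $\delta\to0$, the range of $Z_U$ tends to the range of $P$, so $\cI$ is
dominant in $Z_U$ for small $\delta$. The matrix $R=P_{\cI}Q^*$ has rank $r$.
Hence $V^*$ has the same range as $Q$, and $\cJ$ is dominant in $V^*$. We get
\[
\widetilde A=PQ_{\cJ}^*\,(P_{\cI}Q_{\cJ}^*)^\dagger P_{\cI}Q^*=PQ^*,\qquad
\|A-\widetilde A\|_C=\delta.
\]

Let $\Pi_P=I-PP^\dagger$ and $\Pi_Q=I-QQ^\dagger$. The matrix
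\[
\left(P+\delta\,\Pi_P\Delta(Q^*)^\dagger\right)
\left(Q^*+\delta P^\dagger\Delta\right)
=A-\delta\,\Pi_P\Delta\Pi_Q+O(\delta^2)
\]
has rank at most $r$, and therefore
\[
\sigma_{r+1}(A)\le\delta\,\|\Pi_Pe_{n+1}\|\,\|\Pi_Qe_{m+1}\|+O(\delta^2).
\]
As $\theta\to1$, the squares of the two norms tend to $1-r/(n+1)$ and
$1-r/(m+1)$, so the product of the norms tends to $1/\Gamma$. Choosing $\theta$
close to $1$ and then $\delta$ small gives the required inequality.

Finally, for $\delta=0$ the submatrix on any $n$ rows $\cI'$ and $m$ columns
$\cJ'$ has projective volume $\vol(P_{\cI'})\,\vol(Q_{\cJ'})$. The maximum is
attained only at $(\cI,\cJ)$, and by continuity the same holds for small
$\delta$.
\end{proof}

\section{Related work}
\label{sec:related}

The bound on coefficients is credited in \cite{MO} to de Hoog and Mattheij
\cite{dHM}. It is reproved in \cite{MO} by the Cauchy--Binet formula and a
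Schur complement. Bhaskara, Mahabadi and Vakilian \cite{BMV}, following work on
D-optimal design \cite{MSTX}, obtain it by summing an exchange formula derived
from the Sherman--Morrison identity. The closest proof to ours is that of
Osinsky and Kozyrev \cite[Theorem 1]{OK}, who average the leverage scores of
$K+1$ vectors. Lemma~\ref{lem:row} uses the same averaging. Our saving at this
step is small: stating the bound for vectors $Yu$ makes the formula for adding
a row unnecessary.

The main simplification is in the error estimates. The only earlier proof we
know for the approximant of Definition~\ref{def:CGR} is the one in \cite{MO}.
It computes the four blocks of the error, assembles them into a difference of
two triple products and bounds each factor. A separate four-block computation
is made for the pseudo-skeleton approximant. Of these formulas we keep only the
right factor, which is our matrix $D$. Viewing such a factor as an oblique
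projector is standard in the analysis of interpolatory and CUR approximations
\cite{SE,PN}. Estimating a matrix on the orthogonal complement of the leading
singular vectors of a row sample is familiar from randomized algorithms
\cite{RV}, where the sample is required to approximate $A^*A$.
Lemma~\ref{lem:key} needs no such requirement, and we have not seen it
elsewhere.

The constant $\Gamma$ is due to Osinsky and Zamarashkin \cite{OZ}, and to
Goreinov and Tyrtyshnikov \cite{GT} when $n=m=r$. The result of \cite{OZ}
concerns a different approximant, whose core is the rank-$r$ truncated
pseudo-inverse of a submatrix of maximal projective volume. Osinsky \cite{Os}
lists two drawbacks of the construction of \cite{MO} in comparison: it needs a
singular value decomposition, and it loses a factor of two.
Theorem~\ref{thm:cheb} removes the second one. Ullrich \cite[section 3]{Ul}
recently left open whether $\Gamma$ is sharp for the projective-volume
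approximant when more than $r$ rows and columns are used. The two approximants
coincide on the matrices of Theorem~\ref{thm:sharp}, so it is.

\section{Conclusion and future work}

The Chebyshev estimate for dominant rows and columns follows from two
observations. A row left out of a dominant set is a shortest row of the
enlarged set after orthonormalization. On the null space of $V$, the selected
part of $Z$ and the unselected part of $F$ together have norm at most
$\sigma_{r+1}(A)$. The resulting constant is sharp. We do not know whether
$\sqrt{1+\tau_1^2}$ can be replaced by $\tau_1$ in Theorem~\ref{thm:spec},
which would make the spectral estimate symmetric in rows and columns.

\end{document}
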